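# Distilled Sensing with Limited Feedback: Sharp Boundaries for Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distilled sensing (DS) recovers weak sparse signals by letting early observations steer later ones, at a cost of at least one bit of feedback per location. We determine the weakest signal that any procedure can recover with $k$ observation steps and $B$ bits of feedback. The boundary has the exact leading constant and covers every accuracy from vanishing error proportions to exact recovery. A variant of DS attains it without knowing the sparsity, amplitudes or signs. In the polynomial regime we also find the exact order of the number of bits required: each additional step applies two more logarithms to the cost per candidate location.

## 1 INTRODUCTION

In the sparse normal means model one observes

$$X_i\sim\mathcal N(\mu_i,1),\qquad i=1,\dots,n, \tag{1}$$

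where $s\ll n$ of the means equal $\alpha>0$ and the others vanish. Locating all but a vanishing fraction of the non-zero means requires $\alpha\approx\sqrt{2\log(n/s)}$. Locating all of them requires $\alpha\approx\sqrt{2\log s}+\sqrt{2\log n}$ (Butucea et al., 2018).

Haupt, Castro and Nowak (2009) showed that the same sensing energy goes much further when spent adaptively. For $s=n^{1-\beta}$, their $k$-step *distilled sensing* (DS) procedure has vanishing error proportions at amplitude $\sqrt{2r\log n}$ if $r>\beta/(2-\Delta)^{k-1}$, where $\Delta\in(0,1)$ is a tuning parameter. With order $\log\log n$ steps, it suffices that $\alpha$ exceed some iterated logarithm of $n$. They later weakened this condition to $\alpha\to\infty$ (Haupt et al., 2011). For exact recovery the adaptive boundary is $\sqrt{2\log s}$. Malloy and Nowak (2014) attain it with order $\log n$ steps and a budget that holds in expectation, and Castro (2014) gives a lower bound for general adaptive designs. Xing and Fellouris (2022) give first-order optimal multistage tests that may tolerate several errors.

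These adaptive results place no limit on how much the sensor is told. DS needs $n$ bits just to specify its second look. We allow only $B$ bits of feedback and $k$ steps, and show that the critical amplitude for making fewer than $h$ errors is

$$\alpha^*=\sqrt{2\log(s/h)}+\sqrt{2\Lambda},\qquad \Lambda=\max\Big\{\log^{[k]}\frac nh,\ \log\frac{n}{B+h}\Big\}. \tag{2}$$

Here $\log^{[k]}$ is the $k$-fold iterate of $x\mapsto\max\{1,\log x\}$. The known boundaries above are extreme cases of (2). The formula improves both theorems of Haupt et al. (2009) in amplitude, steps and feedback at once, and it comes with a converse for all procedures. A finer theorem gives the exact order of the required feedback for every $k\ge2$. To our knowledge, neither trade-off has been determined before.

Several ingredients have precedents. Iterated-logarithm costs for limited rounds, and the rapidly shrinking candidate lists that achieve them, are known up to constant factors in bandit identification (Agarwal et al., 2017; Peng and Yang, 2026). Huang et al. (2026) bound from below the information carried by the sampling profile of a low-regret bandit algorithm. Our union bound over designs is the description-length argument of adaptive data analysis (Dwork et al., 2015). Describing a set by a cheap superset goes back to Bloom (1970), and doing so over several rounds underlies protocols for sparse set disjointness (Håstad and Wigderson, 2007; Sağlam and Tardos, 2013). Likelihood-ratio elimination is due to Wald (1947).

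Section 2 defines the model and Section 3 describes the procedure. Section 4 states the theorems, Section 5 evaluates them in the settings of the original paper, and Section 6 discusses their scope. The Appendix contains all proofs.

## 2 SPARSE RECOVERY BY ADAPTIVE SENSING

We use the observation model of Haupt et al. (2009):

$$X_i^{(j)}=\sqrt{\phi_i^{(j)}}\,\mu_i+Z_i^{(j)},\qquad i\le n,\ j\le k,\qquad \sum_{i,j}\phi_i^{(j)}\le n. \tag{3}$$

Unless stated otherwise, the $Z_i^{(j)}$ are independent $\mathcal N(0,1)$ variables. The energies $\phi_i^{(j)}\ge0$ may depend on all observations from earlier steps and on an independent random seed. The budget must hold for every realization.

Call the array $\phi=(\phi_i^{(j)})$ the *design*. A **$(k,B)$-procedure** has at most $k$ steps and, for each value of the seed, at most $2^B$ possible designs. This includes every scheme in which a processor sends the sensor a total of $B$ bits. The processor keeps all the data, and its final estimate is unrestricted. Non-adaptive sensing has $B=0$, and unrestricted feedback is $B=\infty$. DS has $B\ge n$, since any subset of locations can survive its first step.

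Let $\mathcal S=\{i:\mu_i\ne0\}$, and let $\widehat{\mathcal S}$ be the estimate. For an integer $h\ge1$, the procedure *succeeds* if $|\widehat{\mathcal S}\triangle\mathcal S|<h$. Thus $h=1$ means exact recovery. All parameters may depend on $n$, and we assume

$$h/s\to0,\qquad s/n\to0. \tag{4}$$

The false-discovery and non-discovery proportions are $\mathrm{FDP}=|\widehat{\mathcal S}\setminus\mathcal S|/\max\{1,|\widehat{\mathcal S}|\}$ and $\mathrm{NDP}=|\mathcal S\setminus\widehat{\mathcal S}|/|\mathcal S|$. When $|\mathcal S|=s\to\infty$, both vanish in probability if and only if the success probability tends to one for some $h=o(s)$.

## 3 FRACTIONAL DISTILLED SENSING

Feedback is needed only for ambiguous locations. Our procedure therefore splits the locations into three fractions at each step. Those with very large observations are declared at once, a short list of the next largest is measured again, and the rest are dropped.

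Fix $0<\Delta\le1/6$. Choose $C\ge16$ so that $\sum_{j\ge0}e^{-\Delta(C+j)}\le\Delta$ and $e^{\Delta\lambda}\ge1+3\lambda$ for all $\lambda\ge C$. Put

$$\lambda_1=\max\{\Lambda,C\},\quad \lambda_{j+1}=e^{\lambda_j},\quad m_j=ne^{-(1+\Delta)\lambda_j},\quad J=\min\{j:m_j\le h\}.$$

> **Algorithm 1: Fractional distilled sensing.**
>
> **Input:** $n,k,B,h,\Delta$.
>
> **Initialize:** $I^{(1)}=\{1,\dots,n\}$, $\ \widehat{\mathcal S}=\emptyset$, $\ \tau=\sqrt{2(1+\Delta)\log(n/h)}$.
>
> **Distillation:** for $j=1,\dots,J$:
> 1. Observe each $i\in I^{(j)}$, with energy $1-\Delta$ if $j=1$ and energy $\lambda_j$ otherwise.
> 2. Add to $\widehat{\mathcal S}$ each $i\in I^{(j)}$ with $|X_i^{(j)}|>\tau$.
> 3. If $j<J$, let $I^{(j+1)}$ hold the $\lfloor m_j\rfloor$ locations of $I^{(j)}\setminus\widehat{\mathcal S}$ with the largest $|X_i^{(j)}|$, or all of them if there are fewer.
>
> **Output:** $\widehat{\mathcal S}$.

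The algorithm uses neither $s$ nor $\alpha$.

## 4 MAIN RESULTS

The first theorem shows that Algorithm 1 attains (2), for a wider class of signals and noise than DS was analyzed for.

**Theorem 4.1.** *Assume (4), and let $k\ge1$ and $B\in[0,\infty]$ be arbitrary sequences. Algorithm 1 is a $(k,B)$-procedure that obeys the energy budget. If $\alpha\ge(1+3\Delta)\alpha^*$, its success probability tends to one, uniformly over signals with at most $s$ non-zero components, each of magnitude at least $\alpha$. This holds for any noise array, however dependent, satisfying $\Pr(|Z_i^{(j)}|\ge t)\le2e^{-t^2/2}$ for all $t\ge0$.*

The second theorem shows that the constant cannot be improved, even when the sparsity and amplitude are known.

**Theorem 4.2.** *Assume (4) and fix $\delta\in(0,1)$. Let $\mu=\alpha\mathbf 1_{\mathcal S}$, with $\mathcal S$ uniform among sets of size $s$. If $0<\alpha\le(1-\delta)\alpha^*$, the success probability of every sequence of $(k,B)$-procedures tends to zero.*

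For the criterion used by Haupt et al., the two theorems give the following.

**Corollary 4.3.** *Consider signals with $s$ components of amplitude $\alpha$, where $s\to\infty$, $s/n\to0$ and $\alpha\to\infty$. Put*
$$\Lambda_0=\max\Big\{\log^{[k]}\frac ns,\ \log\frac n{B+s}\Big\}.$$
*If $\liminf\alpha^2/(2\Lambda_0)>1$, some $(k,B)$-procedure makes the FDP and NDP vanish in probability, uniformly over supports. If $\limsup\alpha^2/(2\Lambda_0)<1$, none does.*

At this precision, steps and bits act as separate constraints. At a finer scale they interact. Write $Q(t)=\Pr(\mathcal N(0,1)>t)$.

**Theorem 4.4.** *Fix $\nu\in(0,1]$ and $\beta,\gamma\in(0,\nu)$. Let $s=n^{1-\beta+o(1)}$, $h=n^{1-\nu+o(1)}$ and $B=n^{1-\gamma+o(1)}$, and let $k\ge2$ be any sequence. For the signals of Theorem 4.2, define*
$$B^*=n\,Q\big(\alpha-Q^{-1}(h/s)\big)\,\log^{[2k-2]}n .$$
*If $B/B^*\to\infty$, some $(k,B)$-procedure succeeds with probability tending to one, uniformly over supports. If $B/B^*\to0$, the success probability of every sequence of $(k,B)$-procedures tends to zero.*

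The factor $nQ(\alpha-Q^{-1}(h/s))$ is essentially the number of null candidates left by one uniform look, thresholded to miss $h$ signal components on average. The optimal cost per candidate is therefore of order $\log\log n$ bits with two steps and $\log^{[4]}n$ bits with three. It is constant once $\log^{[2k-2]}n$ is bounded. Equivalently, the theorem locates the critical amplitude to within an additive $O(1/\sqrt{\log n})$.

## 5 EVALUATION OF THE BOUNDARY

Take $s=n^{1-\beta}$ and $\alpha=\sqrt{2r\log n}$, as in the first theorem of Haupt et al. (2009). With $B=n^{1-\gamma}$ bits, $0\le\gamma\le1$, and any $k\ge2$, the boundaries are as follows.

| Goal | Critical value of $r$ |
|---|---|
| Vanishing FDP and NDP | $\min\{\beta,\gamma\}$ |
| Fewer than $n^{1-\nu}$ errors, $\beta<\nu\le1$ | $\big(\sqrt{\nu-\beta}+\sqrt{\min\{\gamma,\nu\}}\big)^2$ |
| Exact recovery | $\big(\sqrt{1-\beta}+\sqrt\gamma\big)^2$ |

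The guarantee for DS requires $r>\beta/(2-\Delta)^{k-1}$ and at least $n$ bits. By the first row, two steps and $n^{1-r+\epsilon}$ bits suffice for every $r\in(0,\beta)$ and $\epsilon>0$. With $n^{1-r-\epsilon}$ bits, no number of steps suffices. The last row joins the known non-adaptive boundary ($\gamma=1$) to the known adaptive one ($\gamma=0$).

Their second theorem treats $\alpha\ge\log^{[m]}n$ for a fixed $m$, using order $\log\log n$ steps. By Corollary 4.3, $m$ steps suffice. If also $\alpha^2=o(\log n)$, the least possible feedback is $n\exp(-(1+o(1))\alpha^2/2)=o(n)$ bits.

## 6 DISCUSSION

Feedback enters (2) only through $B+h$. An ambiguous null location must either be accepted as a false discovery or be pointed out to the sensor, and to first order one bit buys as much as one tolerated false discovery.

The results are asymptotic, and we have not optimized the constant $C$ for finite samples. Algorithm 1 needs only sorting. The finer procedure of Theorem 4.4 uses knowledge of $s$ and $\alpha$, and its codebooks come from a probabilistic existence argument. The converses concern the coordinate-wise model (3) and do not cover compressive measurements.

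## 7 APPENDIX

We begin with three lemmas for the converses. In them, $\mu=\alpha\mathbf 1_{\mathcal S}$ and the noise is independent Gaussian. None of the lemmas uses the energy budget. Define

$$R_i^{(j)}=\exp\Big(\alpha\sqrt{\phi_i^{(j)}}X_i^{(j)}-\tfrac12\alpha^2\phi_i^{(j)}\Big),\quad L_i^{(j)}=\prod_{l\le j}R_i^{(l)},\quad T_i^{(j)}=\sum_{l\le j}\phi_i^{(l)},$$

and write $L_i=L_i^{(k)}$ and $T_i=T_i^{(k)}$. For $i\notin\mathcal S$, $L_i$ is the likelihood ratio of the support $\mathcal S\cup\{i\}$ against $\mathcal S$. The evidence that remains on null locations is measured by

$$W(K)=\sum_{i\notin\mathcal S}\min\{L_i,K\}.$$

Let $\psi_K(y)=\mathbb E\min\{e^{yZ-y^2/2},K\}$ for standard normal $Z$. This function is non-decreasing in $K$. It is non-increasing in $y\ge0$, by Jensen's inequality for the exponential martingale. Restricting the expectation to $\{e^{yZ-y^2/2}\le K\}$ gives

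$$\psi_K(y)\ge Q\big(y/2-(\log K)/y\big). \tag{5}$$

With $f$ the standard normal density, we also use the standard bounds

$$t\le f(t)/Q(t)\le t+1/t,\qquad t>0. \tag{6}$$

The first lemma says that a large value of $W$ rules out success.

**Lemma 7.1.** *Let $\mathcal S$ be uniform among sets of size $s$. If $w\ge2hK>0$, then*
$$\Pr(\text{success},\ W(K)\ge w)\le\frac{2nh}{sw}.$$

*Proof.* Let $A=\sum_{i\notin\mathcal S\cup\widehat{\mathcal S}}L_i/(1+|\mathcal S\setminus\widehat{\mathcal S}|)$. Changing measure to $\mathcal S'=\mathcal S\cup\{i\}$ in each term gives

$$\sum_{|\mathcal S|=s}\mathbb E_{\mathcal S}A=\sum_{|\mathcal S'|=s+1}\mathbb E_{\mathcal S'}\sum_{i\in\mathcal S'\setminus\widehat{\mathcal S}}\frac1{|\mathcal S'\setminus\widehat{\mathcal S}|}\le\binom n{s+1}.$$

Hence $\mathbb EA\le n/s$. On the event in question, $A\ge(w-hK)/h\ge w/(2h)$. Markov's inequality completes the proof. □

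The second lemma accounts for limited feedback. Null observations are pure noise, so it applies to statistics computed from them and the realized design.

**Lemma 7.2.** *Fix $\mathcal S$ and a family of at most $2^B$ designs. For each fixed design $\phi$, let $F(\phi)=\sum_{i\notin\mathcal S}F_i(\phi)$, where $F_i(\phi)\in[0,K]$ depends only on the noise at location $i$.*

*(a) If $\mathbb EF(\phi)\ge M$ throughout the family, then $\Pr(\min_\phi F(\phi)<M/2)\le2^Be^{-M/(8K)}$.*

*(b) If $\mathbb EF(\phi)\le M\le t$ throughout the family, then $\Pr(\max_\phi F(\phi)\ge t)\le2^B(eM/t)^{t/K}$.*

*Proof.* For each fixed design the summands are independent. Apply the multiplicative Chernoff bounds and a union bound. □

The third lemma accounts for limited steps. Evidence can be removed only by directing substantial energy at it.

**Lemma 7.3.** *Suppose the first-step energies are deterministic. Fix $\mathcal S$, $K_1>0$, weights $\omega_i\in[0,1]$, and $u_2,\dots,u_k\ge1$. Put $K_j=K_{j-1}e^{u_j}$, and for $i\notin\mathcal S$ define*

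$$Y_i^{(1)}=\omega_i\min\{R_i^{(1)},K_1\},\qquad Y_i^{(j)}=Y_i^{(j-1)}\min\{R_i^{(j)},e^{u_j}\}\,\mathbf 1\{\alpha^2\phi_i^{(j)}\le u_j\}.$$

*Let $v=\sum_{i\notin\mathcal S}\mathbb EY_i^{(1)}>0$ and $H_j=\sum_{i\notin\mathcal S}Y_i^{(j-1)}\mathbf 1\{\alpha^2\phi_i^{(j)}>u_j\}$. Then*

$$\Pr\Big(\sum_{j=2}^kH_j\le\frac v2,\ \ W(K_k)<\frac v4\Big)\le\frac{128K_k}{v}+8\sum_{j=2}^ke^{-u_j/8}.$$

*Proof.* Put $V_j=\sum_{i\notin\mathcal S}Y_i^{(j)}$. Since $Y_i^{(j)}\le\min\{L_i^{(j)},K_j\}$, we have $V_k\le W(K_k)$. Each $R_i^{(j)}$ has conditional mean one, so $\mathbb EV_j\le v$.

For $y\le\sqrt u$, (5) gives $\psi_{e^u}(y)\ge Q(-\sqrt u/2)\ge1-e^{-u/8}$. Therefore

$$\mathbb E[V_j\mid\text{past}]\ge V_{j-1}-H_j-e^{-u_j/8}V_{j-1}.$$

Let $N=\sum_{j=1}^k(V_j-\mathbb E[V_j\mid\text{past}])$. Summing over steps,

$$V_k\ge v+N-\sum_{j\ge2}H_j-\sum_{j\ge2}e^{-u_j/8}V_{j-1}.$$

Given the past, the terms of $V_j$ are independent and lie in $[0,K_j]$. Thus $\mathbb EN^2\le v\sum_jK_j\le2vK_k$. Apply Chebyshev's inequality to $N$ and Markov's inequality to the last sum, each at level $v/8$. □

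Two reductions apply to both converses. Fixing the best seed, we may assume that the procedure is deterministic. We may also increase $\alpha$, because scaling down all energies simulates a smaller amplitude. We pass to subsequences to separate cases, and all estimates are uniform in $\mathcal S$.

### 7.1 PROOF OF THEOREM 4.1

*Steps and energy.* By induction, $\lambda_j\ge\log^{[k-j+1]}(n/h)$ for $j\le k$. Hence $m_k\le h$ and $J\le k$. Since $\lambda_j\ge C+j-1$, we also have $J\le1+\log(n/h)$. The energy used is at most

$$(1-\Delta)n+\sum_{j<J}m_j\lambda_{j+1}=(1-\Delta)n+n\sum_{j<J}e^{-\Delta\lambda_j}\le n.$$

*Feedback.* If $J=1$, the design is fixed. Otherwise $h<m_1\le(B+h)e^{-\Delta\lambda_1}$, so $B\ge3\lambda_1m_1$. There are at most $(en/m_1)^{m_1}$ choices of $I^{(2)}$. For $j\ge2$ there are at most $2^{m_{j-1}}$ choices of $I^{(j+1)}\subseteq I^{(j)}$. As $\sum_jm_j\le2m_1$, the number of bits is at most

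$$m_1\Big(\frac{1+(1+\Delta)\lambda_1}{\log2}+2\Big)\le3\lambda_1m_1\le B.$$

*Errors.* Put

$$a=\sqrt{2\log(2s/h)},\qquad b_j=\sqrt{2\log(n/m_j)},\qquad w_j=\Delta\alpha^*\sqrt j/10.$$

Since $\alpha^*\to\infty$, we have $\sum_je^{-w_j^2/2}\to0$. Let $y_1=\alpha\sqrt{1-\Delta}$, and let $y_j=\alpha\sqrt{\lambda_j}$ for $j\ge2$. We claim that for large $n$ and all $j$,

$$y_j\ge\sqrt{1+\Delta}\,a+\sqrt{1+\Delta}\,b_j+2w_j. \tag{7}$$

For $j=1$, the right side is at most $(1+6\Delta/5)\alpha^*+O(1)$, while $y_1\ge(1+3\Delta)(1-\Delta)\alpha^*\ge(1+3\Delta/2)\alpha^*$. For $j\ge2$, we have $\lambda_j\ge\max\{16,j\}$, and the three terms are at most $y_j/2$, $y_j/4$ and $y_j/4$.

For $j<J$, define

$$N_j=\#\{i\notin\mathcal S:|Z_i^{(j)}|>b_j+w_j\},\qquad N_j'=\#\{i\in\mathcal S:|Z_i^{(j)}|\ge y_j-\tau\}.$$

The tail bound gives $\mathbb EN_j\le2m_je^{-w_j^2/2}$. If $2s\le m_j$, then $N_j'\le m_j/2$ always. Otherwise $h<m_j<2s\le n$, and concavity of the square root gives

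$$\sqrt{2\log(n/h)}+\sqrt{2\log(2s/m_j)}\le a+b_j .$$

Indeed, the radicands on the two sides have equal sums, and $2\log(n/h)$ is the largest of the four. By (7), $y_j-\tau\ge\sqrt{2\log(2s/m_j)}+w_j$, so $\mathbb EN_j'\le m_je^{-w_j^2/2}$. Markov's inequality now shows that, with probability tending to one, $N_j+N_j'\le m_j$ for all $j<J$.

On this event, at most $m_j$ undeclared locations of $I^{(j)}$ have $|X_i^{(j)}|>b_j+w_j$, so all of them are retained. By (7), a signal component dropped at step $j<J$ must have $|Z_i^{(j)}|\ge a+w_j$. The same holds for one left undeclared at step $J$, because $\tau\le\sqrt{1+\Delta}\,b_J$. The expected number of such noise values on $\mathcal S$ is at most $h\sum_je^{-w_j^2/2}=o(h)$.

A false discovery requires $|Z_i^{(j)}|>\tau$. The expected number of such values is at most $2Jh(h/n)^\Delta=o(h)$. Markov's inequality finishes the proof. Only marginal tail bounds were used. □

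### 7.2 PROOF OF THEOREM 4.2

Put $a=\sqrt{2\log(s/h)}$, $b=\sqrt{2\Lambda}$, $\theta=1-\delta/2$ and $\kappa=\delta/4$. We may assume $\alpha=(1-\delta)(a+b)$. For large $n$, any energies $t_i\ge0$ with $\sum_it_i\le n$ satisfy

$$\#\{i\notin\mathcal S:t_i\le1+\kappa\}\ge\frac{\kappa n}{1+\kappa}-s\ge\frac{\kappa n}2. \tag{8}$$

**Case 1: $b\le\delta a/2$.** Here $\alpha\le\theta a$. For $i\notin\mathcal S$,

$$\log L_i=\alpha M_i-\alpha^2T_i/2,\qquad M_i=\sum_j\sqrt{\phi_i^{(j)}}Z_i^{(j)} .$$

Orthogonality of martingale differences gives $\sum_i\mathbb EM_i^2\le n$. So with probability at least $1-4/(\kappa^3\alpha^2)$, at most $\kappa n/4$ locations have $|M_i|>\kappa\alpha$. By (8), at least $\kappa n/4$ nulls then have $L_i\ge K:=e^{-(1+3\kappa)\alpha^2/2}$.

Apply Lemma 7.1 with $w=\kappa nK/4$. Its bound is $(8/\kappa)\exp\{((1+3\kappa)\alpha^2-a^2)/2\}$, which tends to zero because $(1+3\kappa)\theta^2<1$.

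**Case 2: $b>\delta a/2$.** Now $\Lambda\to\infty$, and $a^2$ and $\alpha^2$ are $O(\Lambda)$. Set

$$q=\tfrac\kappa2Q(\theta a),\qquad K_0=e^{\theta^2(b^2-a^2)/2},\qquad K=qe^{\theta\Lambda}.$$

By (6), $qs/h\to\infty$ and $K_0/q=O(ae^{\theta^2\Lambda})$. In particular $K_0\le K$ eventually. For $t\le1+\kappa$ we have $\alpha\sqrt t\le\theta(a+b)$, and (5) gives

$$\psi_K(\alpha\sqrt t)\ge\psi_{K_0}(\theta(a+b))\ge Q(\theta a).$$

Together with (8), this yields

$$\sum_{i\notin\mathcal S}\psi_K(\alpha\sqrt{t_i})\ge qn\qquad\text{whenever }\sum_it_i\le n. \tag{9}$$

*Suppose $\Lambda=\log(n/(B+h))$.* Then $qn/K=(B+h)e^{(1-\theta)\Lambda}$. By (9) and Lemma 7.2(a), $W(K)\ge qn/2$ with probability tending to one. Since $qn/2\ge2hK$ eventually, Lemma 7.1 bounds the success probability by $4h/(qs)+o(1)\to0$.

*Suppose $\Lambda=\log^{[k]}(n/h)$.* Put $\Lambda_j=\log^{[k-j+1]}(n/h)$. Then $\Lambda_1=\Lambda$, $\Lambda_j=e^{\Lambda_{j-1}}$ and $\Lambda_k=\log(n/h)$. Apply Lemma 7.3 with $K_1=K$ and $u_j=\Lambda_j^{\theta'}$, where $\theta'=(1+\theta)/2$. By (9), the weights can be chosen so that $v=qn$.

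For large $n$ we have $\theta\Lambda_{j-1}+u_j\le\theta\Lambda_j$ for all $j\ge2$, and hence $K_j\le qe^{\theta\Lambda_j}$. At most $\alpha^2n/u_j$ locations contribute to $H_j$, so

$$\frac1v\sum_{j\ge2}H_j\le\alpha^2\sum_{j\ge2}e^{-(\theta'-\theta)\Lambda_{j-1}}\to0.$$

Also $\sum_je^{-u_j/8}\to0$ and $K_k\le q(n/h)^\theta=o(v/h)$. Thus $W(K_k)\ge qn/4$ with probability tending to one. Lemma 7.1 bounds the success probability by $8h/(qs)+o(1)\to0$. □

### 7.3 PROOF OF COROLLARY 4.3

For sufficiency, take $h=\lceil s/\alpha\rceil$. Then $\log(s/h)\le\log\alpha$ and $\Lambda\le\Lambda_0+\log\alpha$, so $\alpha^*\le\sqrt{2\Lambda_0}+o(\alpha)$. Apply Theorem 4.1 with a small $\Delta$. For necessity, $\alpha^*\ge\sqrt{2\Lambda_0}$ for every $h\le s$, so Theorem 4.2 rules out every $h=o(s)$. □

### 7.4 PROOF OF THEOREM 4.4

Put $G=\log^{[2k-2]}n$, $x_0=Q^{-1}(B/(nG))$ and $z_0=Q^{-1}(h/s)$. Then

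$$x_0\sim\sqrt{2\gamma\log n},\qquad z_0\sim\sqrt{2(\nu-\beta)\log n},\qquad B^*/B=Q(\alpha-z_0)/Q(x_0).$$

By (6), the two hypotheses say that $(\alpha-x_0-z_0)\sqrt{\log n}$ tends to $+\infty$ and to $-\infty$, respectively. By rescaling energies, we may assume in both cases that $\alpha-x_0-z_0\to0$. Below, $c$ and $c_0$ denote positive constants depending only on $\beta,\gamma,\nu$.

#### Sufficiency

Write $y=\sqrt{\alpha^2-1}=x+z$ with $x-x_0=z-z_0$. Since $y\ge\alpha-1/\alpha$, (6) gives

$$nQ(x)=o(B/G),\qquad sQ(z)=o(h). \tag{10}$$

Let $g_2=G$ and $g_{j+1}=\min\{\exp(e^{g_j}),\log\log n\}$. Let $J$ be the first index with $g_J=\log\log n$. Then $J\le k$, $J\le2+\log\log n$, and $g_j\ge j-1$ for $j<J$. Put

$$u_j=e^{2g_j},\qquad m_j=\lfloor B/(2^{j+2}g_j)\rfloor .$$

*Codebooks.* We have $m_j=o(n/u_j^2)$ uniformly in $j$. So a random set of size $\lfloor n/u_j^2\rfloor$ contains a given set of size at most $m_j$ with probability at least $(2u_j^2)^{-m_j}$. Draw $\lceil n(2u_j^2)^{m_j}\rceil$ such sets independently. The probability that some set of size at most $m_j$ lies in none of them is at most $2^ne^{-n}<1$. Fix a family $\mathcal C_j$ that covers all such sets. For large $n$,

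$$\sum_{j=2}^J\log_2|\mathcal C_j|\le\sum_{j=2}^J\big(7g_jm_j+\log_2(2n)\big)\le\tfrac78B+o(B)\le B.$$

*Procedure.* Let $K=e^{(x^2-z^2)/2}$ and $\tau=(1+\epsilon)\sqrt{2\nu\log n}$, for a small fixed $\epsilon>0$.

1. Observe every location with energy $1-\alpha^{-2}$. Declare those with $X_i^{(1)}>\tau$, and set $I^{(2)}=\{i:x<X_i^{(1)}\le\tau\}$.
2. For $j=2,\dots,J$, choose a member of $\mathcal C_j$ containing $I^{(j)}$, or a default member if there is none. Give each of its locations energy $u_j/\alpha^2$, and set $I^{(j+1)}=\{i\in I^{(j)}:L_i^{(j)}>K\}$.
3. Declare the locations in $I^{(J+1)}$ as well.

This uses at most $B$ bits. The steps after the first use energy at most $(n/\alpha^2)\sum_j1/u_j\le n/\alpha^2$, so the budget holds. We analyze the ideal process in which all of $I^{(j)}$ is always observed. It agrees with the procedure unless $|I^{(j)}|>m_j$ for some $j$.

*Null components.* Let $\rho=x/(2y)$, which converges to a constant in $(0,1/2)$. Note that $(L_i^{(1)}/K)^\rho=e^{x(X_i^{(1)}-x)/2}$. For a null $i$ and $j\ge2$,

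$$\Pr(i\in I^{(j+1)})\le\mathbb E\big[\mathbf 1\{X_i^{(1)}>x\}(L_i^{(j)}/K)^\rho\big]\le\frac{2f(x)}xe^{-\rho(1-\rho)u_j/2}\le3Q(x)e^{-cu_j}. \tag{11}$$

Since $u_J=\log^2n$ and $nQ(\tau)=o(h)$, the expected number of false discoveries is $o(h)$.

*Signal components.* A signal component is dropped at the first step with probability $Q(z)$. The events that it is dropped at steps $2,\dots,J$ are disjoint subsets of $\{X_i^{(1)}>x\}$, and on each of them the current likelihood ratio is at most $K$. By a change of measure, their total probability is at most $KQ(x)\le f(z)/x=O(Q(z))$. By (10), the expected number of misses is $o(h)$.

*List sizes.* For small $\epsilon$, the expected number of signal components in $I^{(2)}$ is at most $sQ(y-\tau)\le Bn^{-c}$. This is immediate if $\gamma<\beta$. If $\gamma\ge\beta$, it follows from

$$\sqrt\gamma+\sqrt{\nu-\beta}-\sqrt\nu>\sqrt{\gamma-\beta},$$

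which is equivalent to $\beta\nu>\beta\gamma$.

By (10) and Markov's inequality, $\Pr(|I^{(2)}|>m_2)\to0$. For $j\ge3$, use (11) and $g_j\le\exp(\sqrt{u_{j-1}})$ to obtain

$$\sum_{j=3}^J\Pr(|I^{(j)}|>m_j)\le\frac{3nQ(x)}B\sum_{j=3}^J2^{j+2}e^{\sqrt{u_{j-1}}-cu_{j-1}}+n^{-c+o(1)}\to0.$$

The sum on the right is bounded because $u_{j-1}\ge e^{2(j-2)}$. So the procedure agrees with the ideal process with probability tending to one, and Markov's inequality proves sufficiency.

#### Necessity

Write $\alpha=x+z$ with $x-x_0=z-z_0$. Put $K=e^{(x^2-z^2)/2}$, $q=Q(z)$ and $m=qn/K$. By (6), $m$ is of order $nQ(x)$, and

$$qs/h\to\infty,\qquad B/m=o(G),\qquad m/h\ge n^{\nu-\gamma-o(1)}. \tag{12}$$

*Step 1: a bound for each location.* Let $D(t)=(2+\alpha^2(1-t))_+$. We claim that

$$\psi_K(\alpha\sqrt t)\ge cqD(t)^2\qquad\text{for all }t\ge0. \tag{13}$$

The function $y\mapsto y/2-(\log K)/y$ equals $z$ at $y=\alpha$. On $|y-\alpha|\le1$ its derivative is $x/\alpha+o(1)$, so it lies in $[c_0,1]$. Put $y=\alpha\sqrt t$ and use (5) and (6).

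- If $y>\alpha+1/\alpha$, then $D=0$.
- If $\alpha\le y\le\alpha+1/\alpha$, then $D\le2$ and $\psi_K(y)\ge Q(z+1/\alpha)$, which is of order $q$.
- If $y=\alpha-d$ with $0\le d\le1$, then $D\le2+2\alpha d$ and $\psi_K(y)\ge qe^{c_0d(z-1)}$.
- If $y<\alpha-1$, then $D\le2+\alpha^2$ and, by monotonicity, $\psi_K(y)\ge qe^{c_0(z-1)}$.

Since $z$ is of order $\alpha$, (13) follows. We keep this value of $c$ from now on. For large $n$, every design also satisfies

$$\sum_{i\notin\mathcal S}D(T_i)\ge(2+\alpha^2)(n-s)-\alpha^2n\ge n. \tag{14}$$

By Cauchy–Schwarz, $\mathbb EW(K)\ge cqn$ for every fixed design. If $G$ is bounded, then $B=o(m)$, and Lemmas 7.2(a) and 7.1 finish the proof.

So assume $G\to\infty$. By (12), we can choose $p\to\infty$ with $B=o(pm)$ and $p=o(G)$.

*Step 2: unbalanced designs fail.* Call a design *balanced* if $\sum_{i=1}^nD(T_i)^2\le pn$. The support contributes at most $s(2+\alpha^2)^2=o(n)$ to this sum. Hence every fixed unbalanced design has $\mathbb EW(K)\ge cqpn/2$. As $B=o(pm)$, Lemmas 7.2(a) and 7.1 show that the probability of succeeding with an unbalanced design tends to zero.

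If the procedure has no balanced design, we are done. Otherwise fix one, and denote its total energies by $t_i$. All designs share the first step, so $t_i\ge\phi_i^{(1)}$. For any balanced design, the budget and Cauchy–Schwarz give

$$\sum_i(T_i-1)_+\le\sum_i(1-T_i)_+\le\sqrt p\,n/\alpha^2 .$$

Consequently, for large $n$, every balanced design satisfies

$$\sum_i(T_i-t_i)_+\le pn/\alpha^2. \tag{15}$$

*Step 3: moving energy to the first step.* Realize the observations as normalized increments, over $[T_i^{(j-1)},T_i^{(j)}]$, of independent Brownian motions $\xi_i$ with drifts $\mu_i$. Observations of zero energy are supplied by independent noise.

Consider a new procedure that first observes $\xi_i(t_i)$. It takes the Brownian bridge on $[0,t_i]$ as part of its seed. This is legitimate because the bridge has a law free of $\mu$ and is independent of $\xi_i(t_i)$ and all later increments. At step $j\ge2$ the new procedure spends energy

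$$\max\{t_i,T_i^{(j)}\}-\max\{t_i,T_i^{(j-1)}\}$$

at location $i$. It can therefore reproduce every observation of the original procedure, and it outputs the same estimate.

The new procedure has $k$ steps. Its design is a fixed function of the original design, so it takes at most $2^B$ values. Its energy may exceed $n$, which the lemmas allow. From now on $R$, $W$, $Y$ and $H$ refer to the new procedure, while "balanced" still refers to the original design.

*Step 4: balanced designs fail.* By (14),

$$\sum_{i\notin\mathcal S}\min\{D(t_i),2p\}\ge n-\frac1{2p}\sum_iD(t_i)^2\ge n/2.$$

Hence $\sum_{i\notin\mathcal S}\min\{D(t_i),2p\}^2\ge n/4$. By (13), with $K_1=K$, we can choose the weights in Lemma 7.3 so that

$$v=cqn/4,\qquad \mathbb EY_i^{(1)}\le16p^2v/n .$$

For $2\le j\le k$, take $g_j=\log^{[2k-2j+2]}n$ and $u_j=e^{g_j/2}$. Thus $g_2=G$, $g_{j+1}=\exp(e^{g_j})$ and $u_k=\sqrt{\log n}$. For large $n$, uniformly in $j$,

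$$p\le g_j,\qquad 2^j\le\log g_j,\qquad K_j\le Ke^{2u_j},\qquad v/K\ge B/p.$$

Fix a balanced design. By (15), at most $pn/u_j$ locations contribute to $H_j$. Each has $\mathbb EY_i^{(j-1)}\le\mathbb EY_i^{(1)}$, so $\mathbb EH_j\le16p^3v/u_j$. By Lemma 7.2(b), the probability that $H_j\ge2^{-j}v$ for some balanced design is at most

$$2^B\Big(\frac{16ep^32^j}{u_j}\Big)^{2^{-j}v/K_{j-1}}\le2^B\exp\Big(-B\cdot\frac{g_jK}{2^{j+2}pK_{j-1}}\Big).$$

Here we used that the base on the left is at most $e^{-g_j/4}$.

For $j=2$ the last fraction equals $G/(16p)$, which diverges. For $j\ge3$ it is at least $\sqrt{g_j}$, because $K_{j-1}/K\le\exp(2\sqrt{\log g_j})$ and $p\le\log g_j$. So for large $n$ the fraction is at least $j$ for every $j$, and the probabilities sum to at most $2^B\sum_{j\ge2}e^{-jB}\to0$.

Thus, outside an event of vanishing probability, a balanced design has $\sum_{j\ge2}H_j\le v/2$. Moreover, $\sum_je^{-u_j/8}\to0$, and (12) gives $K_k\le Ke^{2\sqrt{\log n}}=o(v/h)$. By Lemma 7.3, the probability that the design is balanced and $W(K_k)<v/4$ tends to zero. By Lemma 7.1, the probability of success with $W(K_k)\ge v/4$ is at most $32h/(cqs)\to0$. Together with Step 2, this completes the proof. □
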